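# A sharp cubic threshold for the convergence of an inertial-relaxed hybrid CGPM without truncation

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inertial-relaxed hybrid conjugate gradient projection (IRHCGP) method of Li, Wang, and Wu shrinks its conjugate parameter in two ways: by a truncation with parameter $\eta>1$, and by a damping factor $1-\theta_kc_k^2$, where $c_k$ is the cosine between the negative residual and the previous direction. Only the truncation enters its convergence proof. We show that the truncation can be deleted, and we determine how much damping is then needed. With $c_k^2$ replaced by $|c_k|^p$, the method converges on every solvable, continuous, monotone constrained equation if $\eta>0$, or if $\eta=0$ and $p<3$. If $\eta=0$, $p\ge3$, and the backtracking factor exceeds $1/2$, it fails on a Lipschitz monotone equation in $R^6$ from a suitable infeasible starting point. For Lipschitz mappings and $p=2$, the untruncated method reaches residual $\varepsilon$ in $O(\varepsilon^{-3})$ iterations, and in $O(\varepsilon^{-2})$ iterations if the weight $\theta_k$ is kept at least $1/2$.

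**Keywords:** monotone equations; conjugate gradient projection method; inertial-relaxed technique; global convergence; iteration complexity; counterexample

**Mathematics Subject Classification:** 65K05, 90C30, 90C56

## 1. Introduction

### 1.1. Background and problem

Conjugate gradient projection methods (CGPMs) are Jacobian-free methods for the problem

$$F(x)=0,\quad x\in C. \tag{1.1}$$

Throughout, $F:R^n\to R^n$ is continuous and monotone, $C$ is closed and convex, and the solution set $C_*$ is nonempty. A CGPM searches along $d_k=-F_k+\beta_kd_{k-1}$, where $F_k$ is the current residual, and then takes the hyperplane projection step of Solodov and Svaiter [2]. Its convergence is usually derived from the sufficient descent and trust region conditions

$$F_k^Td_k\le-a\|F_k\|^2,\qquad \|d_k\|\le a'\|F_k\|, \tag{1.2}$$

with positive constants $a,a'$. The IRHCGP method of Li, Wang, and Wu [1] secures (1.2) by taking

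$$\beta_k=\frac{(1-\theta_kc_k^2)\|F_k\|^2}{\max\{\eta\|F_k\|\|d_{k-1}\|,\ d_{k-1}^T(F_k-F_{k-1}),\ \|F_{k-1}\|^2\}},\qquad \eta>1.$$

Here $c_k$ is the cosine between $-F_k$ and $d_{k-1}$, and $\theta_k$ is the absolute cosine between $F_k$ and $F_{k-1}$.

This formula contains two safeguards: the truncation by $\eta$, and the damping factor in the numerator. The analysis in [1] rests entirely on the first. Its authors also observe that a large $\eta$ suppresses the conjugate term. This paper asks which safeguard convergence really needs, and how strong it must be.

### 1.2. Related works

In unconstrained minimization, the Fletcher–Reeves (FR) and Dai–Yuan (DY) parameters [3, 4] need no truncation. Al-Baali [5] proved convergence of the FR method under a strong Wolfe search, and Dai and Yuan [4] treated their method under the standard Wolfe search. Jian et al. [6] combined the two denominators by a maximum, as in the formula above. Powell [7] observed that FR directions can stay almost orthogonal to the gradient for many steps. Recently, Lucambio Pérez and Prudente [8] showed that the FR and DY methods can fail in vector optimization under the standard Wolfe conditions. The convergence proofs in this line of work use an objective function and Wolfe conditions, and neither is available for (1.1).

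For monotone equations, the usual remedy is to modify the direction. Papp and Rapajić [9] used modified FR directions. The general frameworks of Ou and Li [10], Gonçalves and Menezes [11], and Ibrahim et al. [12] combine sufficient descent with control of the size of the direction. Kimiaei et al. [13] allow unbounded raw directions, but correct their angle and rescale them before use. They obtain $O(\varepsilon^{-2})$ complexity for Lipschitz mappings. To our knowledge, none of these results covers the formula above with $\eta=0$, which guarantees neither inequality in (1.2).

We replace $c_k^2$ by a general damping function $\psi(|c_k|)$, allow $\eta\ge0$, and prove three results.

- The method converges if $\eta>0$, or if $\psi(c)/c^3\to\infty$ as $c\to0^+$. No Lipschitz condition is needed. In particular, the IRHCGP method converges with its truncation deleted.
- For Lipschitz $F$, the complexity is $O(\varepsilon^{-2})$ for every $\eta>0$. For $\eta=0$ and $\psi(c)=c^2$, it is $O(\varepsilon^{-3})$, and $O(\varepsilon^{-2})$ if all $\theta_k\ge1/2$.
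- If $\eta=0$, $\psi(c)=O(c^3)$, and the backtracking factor exceeds $1/2$, the method can fail from an infeasible starting point, even for Lipschitz $F$.

Section 2 describes the method. Sections 3, 4, and 5 prove the three results in this order, and Section 6 concludes the paper.

## 2. Motivation and method description

Let $T_C$ be the projection onto $C$. As in [1], the inertial point is

$$y_k=x_k+t_k(x_k-x_{k-1}),\qquad t_k=\min\Big\{t,\frac1{k^2\|x_k-x_{k-1}\|^2}\Big\}, \tag{2.1}$$

with $t_k=t$ when $x_k=x_{k-1}$. Write $F_k=F(y_k)$, $f_k=\|F_k\|$, and $v_k=F_{k+1}-F_k$. For $k\ge1$, let

$$c_k=-\frac{F_k^Td_{k-1}}{f_k\|d_{k-1}\|},\qquad \frac{|F_k^TF_{k-1}|}{f_kf_{k-1}}\le\theta_k\le1,$$

where the weight $\theta_k$ is any number in the stated range. Given $\psi:[0,1]\to[0,1]$ and $\eta\ge0$, set $d_0=-F_0$ and

$$d_k=-F_k+\beta_kd_{k-1},\qquad \beta_k=\frac{(1-\theta_k\psi(|c_k|))f_k^2}{\max\{\eta f_k\|d_{k-1}\|,\ d_{k-1}^Tv_{k-1},\ f_{k-1}^2\}}. \tag{2.2}$$

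The IRHCGP method is the case $\psi(c)=c^2$, $\eta>1$, with the smallest allowed $\theta_k$.

The step-length $\alpha_k$ is the largest $\alpha\in\{1,r,r^2,\ldots\}$ such that

$$-F(y_k+\alpha d_k)^Td_k\ge\tau\alpha\|d_k\|^2\max\{\phi_1,\min\{\phi_2,\|F(y_k+\alpha d_k)\|^2\}\}. \tag{2.3}$$

With $z_k=y_k+\alpha_kd_k$, the next point is

$$x_{k+1}=T_C[y_k-\kappa\pi_kF(z_k)],\qquad \pi_k=\frac{F(z_k)^T(y_k-z_k)}{\|F(z_k)\|^2}. \tag{2.4}$$

**Algorithm 1**

**Step 0.** Choose $x_0=x_{-1}\in R^n$, $t\in[0,1)$, $\tau,r\in(0,1)$, $0<\phi_1<\phi_2$, $\kappa\in(0,2)$, $\eta\ge0$, and $\psi$. Set $k=0$.

**Step 1.** Compute $y_k$ by (2.1). Stop if $F(x_k)=0$ or $F_k=0$.

**Step 2.** Compute $d_k$ by (2.2), $\alpha_k$ by (2.3), and $x_{k+1}$ by (2.4).

**Step 3.** Increase $k$ by one and go to Step 1.

Statements about limits refer to runs that do not stop.

**Remark 1.** Take $\eta=0$, $\psi(c)=c^2$, $d_{k-1}=-F_{k-1}$, and $\theta_k=-c_k=c\in(0,1)$. As $f_k/f_{k-1}\to\infty$,

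$$-F_k^Td_k/f_k^2\to c^3,\qquad \beta_k\|d_{k-1}\|/f_k\to(1-c^3)/c.$$

Since $c$ can be arbitrarily small, (2.2) implies neither condition in (1.2).

The following informal picture motivates the exponent 3. Suppose that $f_k\approx1$ and that $d_k$ has large length $R$ and small cosine $\gamma$ with $-F_k$. One iteration turns the direction toward $-F_k$ by about $1/R$, while the iterate moves only by about $\gamma^2$. The residual can therefore stay almost orthogonal to the direction only if $\gamma^2\gtrsim1/R$. Meanwhile, $R$ gains about $\gamma$ and loses about $R\psi(\gamma)$. At $R=\gamma^{-2}$, the loss dominates when $\psi(\gamma)\gg\gamma^3$.

## 3. Global convergence

We use the notation $\sigma_i=\tau\phi_i$ and

$$u_k=\frac{d_k}{\|d_k\|},\quad q_k=\frac{F_k}{f_k},\quad \gamma_k=-q_k^Tu_k,\quad R_k=\frac{\|d_k\|}{f_k^2},\quad b_k=\frac{f_k}{\|d_k\|}=\frac1{f_kR_k},$$

$$\ell_k=\|z_k-y_k\|,\qquad \delta_k=\pi_k\|F(z_k)\|,\qquad \iota_k=\|y_k-x_k\|.$$

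The letter $a$ denotes positive constants that may change from line to line. We first check that the method is well defined, using the descent argument of Dai and Yuan [4].

**Lemma 1.** *For all $k$, we have $\gamma_k>0$, the line search terminates, and $F(z_k)\neq0$. Moreover,*

$$\sigma_1\ell_k\le f_k\gamma_k,\qquad \frac{\sigma_1\ell_k^2}{\|F(z_k)\|}\le\delta_k\le\min\Big\{\ell_k,\frac{f_k^2\gamma_k^2}{\sigma_1\|F(z_k)\|}\Big\}. \tag{3.1}$$

*If $\alpha_k<1$, then*

$$f_k\gamma_k\le\|F(y_k+r^{-1}\ell_ku_k)-F_k\|+\sigma_2\ell_k/r. \tag{3.2}$$

*Proof.* We have $\gamma_0=1$. Suppose that $\gamma_{k-1}>0$. If $F_k^Td_{k-1}\le0$, then $F_k^Td_k\le-f_k^2$. Otherwise, $d_{k-1}^Tv_{k-1}>F_k^Td_{k-1}>0$, so $\beta_kF_k^Td_{k-1}<f_k^2$. In both cases $\gamma_k>0$, and continuity shows that (2.3) holds for small $\alpha$.

By (2.3) and monotonicity,

$$\sigma_1\ell_k\le-F(z_k)^Tu_k\le f_k\gamma_k.$$

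Since $\delta_k=-\ell_kF(z_k)^Tu_k/\|F(z_k)\|$, this gives (3.1). The rejection of $\alpha_k/r$ gives (3.2). □

The next lemma does not depend on the formula for the direction. Its proof follows [1, Lemmas 3–5] and the inertial argument of Alvarez and Attouch [14].

**Lemma 2.** *Let $x_*\in C_*$ and $D_k=\|x_k-x_*\|^2$. Then $\{D_k\}$ converges, and*

$$\max\Big\{\sup_kD_k,\ \kappa(2-\kappa)\sum_k\delta_k^2\Big\}\le D_0+\frac4{1-t}. \tag{3.3}$$

*For $k\ge1$,*

$$\iota_k\le\frac1k,\qquad \|x_{k+1}-x_k\|\le\iota_k+\kappa\delta_k,\qquad \|y_{k+1}-y_k\|\le\frac3k+\kappa\delta_k. \tag{3.4}$$

*The sequences $\{y_k\}$ and $\{z_k\}$ are bounded, $\ell_k\to0$, and $v_k\to0$.*

*Proof.* Inequalities (3.4) follow from (2.1), the nonexpansiveness of $T_C$, and $x_k\in C$. Since $F(z_k)^T(z_k-x_*)\ge0$, (2.4) gives

$$D_{k+1}\le\|y_k-x_*\|^2-\kappa(2-\kappa)\delta_k^2.$$

In particular, $D_1\le D_0$. For $k\ge1$, expanding $\|y_k-x_*\|^2$ yields

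$$D_{k+1}-D_k+\kappa(2-\kappa)\delta_k^2\le t[D_k-D_{k-1}]_++2/k^2.$$

Hence $\sum_k[D_{k+1}-D_k]_+\le4/(1-t)$, so $\{D_k\}$ converges. Summing once more gives (3.3).

Thus $\{y_k\}$ and $\{f_k\}$ are bounded. By (3.1), $\{z_k\}$ is bounded and $\ell_k\to0$. Finally, $v_k\to0$ by (3.4) and the uniform continuity of $F$ on bounded sets. □

We next record how the length and the angle of the direction evolve. The normalization $d_k/f_k^2$ is the one used in the classical FR analysis [5].

**Lemma 3.** *For $k\ge1$, put $\lambda_k=\beta_kf_{k-1}^2/f_k^2$ and $\mu_k=\lambda_kR_{k-1}/R_k$. Then $0\le\lambda_k\le1-\theta_k\psi(|c_k|)$, and*

$$R_k^2=\lambda_k^2R_{k-1}^2+\frac{2\lambda_kc_kR_{k-1}}{f_k}+\frac1{f_k^2}, \tag{3.5}$$

$$u_k+b_kq_k=\mu_ku_{k-1},\qquad \mu_k^2=1-2b_k\gamma_k+b_k^2,\qquad \gamma_k=b_k+\mu_kc_k, \tag{3.6}$$

$$\gamma_k-c_k\ge\tfrac13(1-\gamma_k^2)\min\{b_k,1\}. \tag{3.7}$$

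*Proof.* The bound on $\lambda_k$ follows from (2.2). Dividing the recurrence for $d_k$ by $f_k^2$ and taking norms gives (3.5). Dividing it by $\|d_k\|$ gives the first identity in (3.6). The other two follow by taking the norm and the inner product with $q_k$.

Inequality (3.7) is trivial if $\gamma_k=1$. Otherwise, $c_k$ is the value at $b=b_k$ of

$$b\mapsto(\gamma_k-b)(1-2b\gamma_k+b^2)^{-1/2}.$$

This function equals $\gamma_k$ at $b=0$. Its derivative is $-(1-\gamma_k^2)(1-2b\gamma_k+b^2)^{-3/2}$, which is negative everywhere and at most $-(1-\gamma_k^2)/3$ on $[0,1]$. □

The following lemma shows that there is only one way in which the method can fail.

**Lemma 4.** *If $\inf_kf_k>0$, then $\|d_k\|\to\infty$, $R_k\to\infty$, $\theta_k\to1$, and $b_k,\gamma_k,c_k\to0$.*

*Proof.* Since $v_k\to0$, we have $\theta_k\to1$, and $\beta_k\le f_k^2/f_{k-1}^2$ is bounded. If $\alpha_k=1$, then $\|d_k\|=\ell_k$, and otherwise (3.2) applies. Lemma 2 therefore gives

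$$\min\{\gamma_k,\|d_k\|\}\to0. \tag{3.8}$$

Suppose that $\|d_{k-1}\|$ is bounded along a subsequence. Then so is $\|d_k\|$, and (3.8) gives $F_k^Td_k\to0$ along that subsequence. However, $F_{k-1}^Td_{k-1}<0$ implies

$$-F_k^Td_k\ge f_k^2-\beta_k\|v_{k-1}\|\|d_{k-1}\|=f_k^2-o(1),$$

which is a contradiction. Hence $\|d_k\|\to\infty$. The remaining limits follow from (3.8) and (3.6). □

The key estimate bounds the total turning of the direction by the distance that the iterates travel. It requires only continuity.

**Lemma 5.** *If $\inf_kf_k>0$, there is a constant $a_0>0$ such that, for all $N\ge1$,*

$$\sum_{k=0}^N\frac1{R_k}\le a_0\Big(1+\sum_{k=1}^Nc_k^2\Big). \tag{3.9}$$

*Proof.* By (3.6) and Lemma 4, $|\mu_k-1|\le b_k(2\gamma_k+b_k)=o(b_k)$. Hence there is $k_0\geq 1$ such that

$$\|u_{k-1}-u_k-b_kq_k\|\le b_k/4\qquad(k\ge k_0). \tag{3.10}$$

By uniform continuity, there is $\Delta>0$ such that $\|y_j-y_k\|\le\Delta$ implies $\|q_j-q_k\|\le1/4$. Split $\{k_0,\ldots,N\}$ into consecutive blocks. A block that starts at $j$ ends just before the first $k>j$ with $\|y_k-y_j\|>\Delta$, or at $N$ if there is no such $k$.

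Within this block, (3.10) gives $q_j^T(u_{k-1}-u_k)\ge b_k/2$. The left side telescopes and the $u_k$ are unit vectors, so the $b_k$ in one block sum to at most 4. Counting the blocks, we obtain

$$\sum_{k=k_0}^Nb_k\le4+\frac4\Delta\sum_{k=k_0}^{N-1}\|y_{k+1}-y_k\|.$$

It remains to bound this path length. By (2.1) and (3.4),

$$\|x_{k+1}-x_k\|\le t\|x_k-x_{k-1}\|+\kappa\delta_k,$$

$$\|y_{k+1}-y_k\|\le2\|x_{k+1}-x_k\|+\|x_k-x_{k-1}\|.$$

Since $t<1$, the path length is at most $a(1+\sum_{k\le N}\delta_k)$. For large $k$, we have $\|F(z_k)\|\ge f_k/2$, so (3.1) and (3.6) give $\delta_k\le a\gamma_k^2\le a(c_k^2+b_k^2)$. Therefore

$$\sum_{k=1}^Nb_k\le a\Big(1+\sum_{k=1}^Nc_k^2+\sum_{k=1}^Nb_k^2\Big).$$

Because $b_k\to0$, the last sum can be absorbed into the left side, up to a constant. Since $1/R_k=f_kb_k$ and $\{f_k\}$ is bounded, (3.9) follows. □

We can now prove the convergence theorem, using $\sqrt{R_k}$ as a potential.

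**Theorem 1.** *Suppose that $\eta>0$ or that $\lim_{c\to0^+}\psi(c)/c^3=\infty$. Then the sequences $\{x_k\}$, $\{y_k\}$, and $\{z_k\}$ generated by Algorithm 1 converge to one point of $C_*$.*

*Proof.* (i) We show that $\liminf f_k=0$. Suppose instead that $f_k\ge\varepsilon>0$ for all $k$. If $\eta>0$, then $\|d_k\|\le(1+1/\eta)f_k$, which contradicts Lemma 4.

Now assume that $\psi(c)/c^3\to\infty$. Choose $B>0$ so large that

$$2x/\varepsilon+4x^2\le Bx^3+2/a_0\qquad\text{for all }x\ge0.$$

By Lemma 4, there is $k_1\geq 1$ such that, for $k\ge k_1$,

$$\theta_k\psi(|c_k|)\ge B|c_k|^3,\qquad \varepsilon^{-2}R_{k-1}^{-1/2}\le2/a_0.$$

For such $k$, write $S=R_{k-1}$ and $x=|c_k|\sqrt S$. From (3.5),

$$\frac{R_k^2}{S^2}\le1-B|c_k|^3+\frac{2|c_k|}{\varepsilon S}+\frac1{\varepsilon^2S^2}.$$

The inequality $w^{1/4}\le1+(w-1)/4$ now gives

$$\sqrt{R_k}-\sqrt S\le\frac1{4S}\Big(-Bx^3+\frac{2x}\varepsilon+\frac1{\varepsilon^2\sqrt S}\Big)\le\frac1{a_0S}-c_k^2.$$

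Summing over $k_1\le k\le N$ and applying (3.9), we obtain

$$\sqrt{R_N}\le\sqrt{R_{k_1-1}}+1+\sum_{1\le k<k_1}c_k^2.$$

This contradicts $R_N\to\infty$.

(ii) By (i), a subsequence of $\{y_k\}$ converges to a zero $\bar x$ of $F$. Since $\iota_k\to0$, the corresponding $x_k$ also converge to $\bar x$, so $\bar x\in C_*$. Lemma 2 with $x_*=\bar x$ gives $x_k\to\bar x$. The other two sequences have the same limit because $\iota_k,\ell_k\to0$. □

**Remark 2.** When $\eta=0$, the proof uses (2.2) only through $F_k^Td_k<0$ and

$$0\le\beta_k\le(1-\theta_k\psi(|c_k|))f_k^2/f_{k-1}^2.$$

If $\psi(c)/c^3\to\infty$, the conclusion therefore holds for every conjugate parameter with these two properties.

## 4. Iteration complexity

In this section, $F$ is $L$-Lipschitz. All constants depend only on $L$, $\operatorname{dist}(x_0,C_*)$, and $t,\tau,r,\phi_1,\phi_2,\kappa$. The estimates of Lemma 2 also hold for any finite part of a run, and they give

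$$f_k\le a,\qquad \sum_k(\delta_k^2+\|v_k\|^2)\le a. \tag{4.1}$$

We first show that iterations with a moderate value of $R_k$ make progress on average.

**Lemma 6.** *There is a constant $a_1$ such that, for $k\ge1$,*

$$\|v_k\|/f_k\le a_1(\gamma_k^2+b_kR_k/k). \tag{4.2}$$

*Moreover, for $N\ge1$,*

$$\sum_{k=1}^N\min\{1/R_k,f_k\}\le a\sqrt N. \tag{4.3}$$

*Proof.* If $\gamma_k\le\sigma_1/(2L)$, then $\|F(z_k)\|\ge f_k/2$, and (3.1) gives $\delta_k\le af_k\gamma_k^2$. Otherwise, $\delta_k\le\ell_k\le f_k\gamma_k/\sigma_1$ gives the same bound. Together with (3.4) and $b_kR_k=1/f_k$, this proves (4.2).

Next, we claim that

$$\min\{1/R_k,f_k\}\le a\big(f_k(\gamma_k-c_k)+\delta_k\big). \tag{4.4}$$

Both terms on the right are nonnegative. There are three cases.

- If $\gamma_k\le1/2$, the claim follows from (3.7).
- If $\gamma_k>1/2$ and $b_k>2$, then $c_k<0$ by (3.6), so $\gamma_k-c_k>1/2$.
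- If $\gamma_k>1/2$ and $b_k\le2$, then (3.2) gives $\ell_k\ge f_k\min\{1/b_k,\ r\gamma_k/(L+\sigma_2)\}\ge f_k/a$. Since $\|F(z_k)\|\le(1+L/\sigma_1)f_k$, (3.1) gives $\delta_k\ge f_k/a$.

Finally, $f_kc_k=-F_k^Tu_{k-1}\ge f_{k-1}\gamma_{k-1}-\|v_{k-1}\|$, so

$$f_k(\gamma_k-c_k)\le f_k\gamma_k-f_{k-1}\gamma_{k-1}+\|v_{k-1}\|.$$

Summing (4.4) and using (4.1) with the Cauchy–Schwarz inequality proves (4.3). □

It remains to count the iterations with a large value of $R_k$.

**Theorem 2.** *Let $F$ be Lipschitz, let $\varepsilon\in(0,1]$, and suppose that $f_k\ge\varepsilon$ for $0\le k\le N$.*

*(i) If $\eta>0$, then $N\le a(1+1/\eta)^2\varepsilon^{-2}$ for every $\psi$.*

*(ii) If $\psi(c)=c^2$ and $\eta\ge0$, then*

$$N\le a(\varepsilon^{-2}+B\varepsilon^{-1}),\qquad B:=\#\{1\le k\le N:\theta_k<1/2\}\le a\varepsilon^{-2}.$$

*In particular, $N=O(\varepsilon^{-3})$, and $N=O(\varepsilon^{-2})$ if all $\theta_k\ge1/2$.*

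*Proof.* (i) Here $R_k\le(1+1/\eta)/\varepsilon$, so the claim follows from (4.3).

(ii) We may assume that $N\ge2$. Call $k$ *bad* if $\theta_k<1/2$, and *good* otherwise. If $k$ is bad, then $\|v_{k-1}\|\ge f_{k-1}/2$. Thus (4.1) gives $B\le a\varepsilon^{-2}$.

By (3.5), $R_k\le R_{k-1}+1/\varepsilon$ for every $k$. For good $k$, the inequality $\lambda_k^2\le\lambda_k(1-c_k^2/2)$ gives $R_k^2\le R_{k-1}^2+3/\varepsilon^2$. By induction,

$$R_k\le\big(\sqrt{3(k+1)}+B\big)/\varepsilon. \tag{4.5}$$

Let $J=\lceil N/2\rceil$. We may assume that $R_k/k\le1/(48a_1)$ for $J\le k<N$. Otherwise, (4.5) already gives

$$N\le a(\sqrt N+B)/\varepsilon, \tag{4.6}$$

which implies the claim.

Set $\tilde c_k=c_k$ for good $k$ and $\tilde c_k=-1$ for bad $k$. We have $\|q_{k+1}-q_k\|\le2\|v_k\|/f_k$, and $\|v_k\|\ge f_k/2$ if $k+1$ is bad. Hence, in both cases,

$$\tilde c_{k+1}\ge\gamma_k-4\|v_k\|/f_k. \tag{4.7}$$

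Define

$$\varrho=\frac1{32(1+4a_1)},\qquad A=\frac{400}\varrho,\qquad \Psi_k=R_{k-1}e^{-\varrho\tilde c_k}.$$

Let $k\in[J,N)$ be good with $R_k\ge A/\varepsilon$, so that $b_k\le1/A$. By (3.6), $c_k^2\ge\gamma_k^2/8-b_k^2/4$ and $-\ln\mu_k\le2b_k\gamma_k$. Therefore

$$\ln\frac{R_k}{R_{k-1}}=\ln\lambda_k-\ln\mu_k\le-\frac{c_k^2}2+2b_k\gamma_k\le-\frac{\gamma_k^2}{32}+33b_k^2.$$

Combining this with (4.7), (3.7), and (4.2), we obtain

$$\ln\frac{\Psi_{k+1}}{\Psi_k}\le-\frac{\gamma_k^2}{32}+33b_k^2-\frac{\varrho b_k}3(1-\gamma_k^2)+4\varrho a_1\Big(\gamma_k^2+\frac{b_kR_k}k\Big)\le-\frac{\varrho b_k}6.$$

It follows that

$$\Psi_k-\Psi_{k+1}\ge\frac{\varrho b_k\Psi_{k+1}}6\ge\frac{\varrho e^{-\varrho}}{6f_k}\ge\frac1a.$$

Now consider $\Psi_k^+=\max\{\Psi_k,2A/\varepsilon\}$ for $J\le k<N$.

- At a good step, $\Psi^+$ does not increase. This was just shown if $R_k\ge A/\varepsilon$, and otherwise $\Psi_{k+1}\le2A/\varepsilon$.
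- At a good step with $R_k\ge4A/\varepsilon$, it decreases by at least $1/a$.
- At a bad step, $\Psi_{k+1}\le e^\varrho(R_{k-1}+1/\varepsilon)\le\Psi_k+2/\varepsilon$.

By (4.5), there are consequently at most $a(\sqrt N+B)/\varepsilon$ good steps in $[J,N)$ with $R_k\ge4A/\varepsilon$. By (4.3), at most $a\sqrt N/\varepsilon$ steps have $R_k<4A/\varepsilon$. Adding the bad steps gives (4.6). □

## 5. Sharpness of the cubic threshold

In this section, $\eta=0$, $r\in(1/2,1)$, and $\Theta>\limsup_{c\to0^+}\psi(c)/c^3$ is finite. The remaining parameters are arbitrary.

We build a problem on which the iterates circle the solution while the direction lags almost $90^\circ$ behind the negative residual. The main obstacle is the DY term in (2.2), which a jump in the step-length can activate. The mapping is tuned so that these jumps have almost no effect on the update. Put

$$M=\frac{\tau\phi_2}r,\quad G=\frac1{10\Theta},\quad K=\frac MG,\quad L=\frac{2K}\kappa,\quad j=\frac{2r-1}{1+r}\in(0,\tfrac12).$$

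Let $H$ be large and $\Lambda=H^2$. Identify $R^6$ with $\mathbb C^3$, with inner product $\operatorname{Re}\sum_l\bar\xi_l\xi_l'$. Define

$$F(\xi)=\Big(iL\xi_1-L\xi_2,\ \ L\xi_1+\big(2M-iL-i\chi(|\xi_2|)\big)\xi_2,\ \ 0\Big), \tag{5.1}$$

$$\chi(x)=\min\{2Lx/\Lambda,M\},\qquad C=\{(w,0,w):w\in\mathbb C\}.$$

Apart from the term $(2M-i\chi(|\xi_2|))\xi_2$, this mapping is linear and skew. The mapping $\xi_2\mapsto\chi(|\xi_2|)\xi_2$ is $2M$-Lipschitz. Hence $F$ is monotone and Lipschitz, and $C_*=\{0\}$.

Below, the constants in $O(\cdot)$ and $\asymp$ are independent of $H$ and $k$. The notation $o(\cdot)$ refers to $H\to\infty$, uniformly in $k$.

The direction will be described by two positive numbers $s,h$. With $\rho^2=s^2+h^2$, define

$$P_\alpha=\alpha(s-M\alpha\rho^2),\quad P=\max_{\alpha\in r^{\mathbb Z}}P_\alpha,\quad V=(Kh+2M)P,\quad g=h(1-V).$$

In terms of $\nu=M\alpha\rho^2/s$, we have $P_\alpha=s^2\nu(1-\nu)/(M\rho^2)$. The function $\nu(1-\nu)$ takes equal values at $r/(1+r)$ and $1/(1+r)$. Thus $V$ is continuous, and the maximum is attained at the unique $\alpha\in r^{\mathbb Z}$ with

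$$\frac r{1+r}<\nu\le\frac1{1+r}. \tag{5.2}$$

For this $\alpha$, we have $\nu(1-\nu)\in[2/9,1/4]$ and $3\nu-1\in[j,1]$.

Call $(s,h)$ *admissible* if $h\ge H/2$ and $g\in[jG,5G]$. For an admissible pair, $KPh=1+O(1/h)$. Consequently,

$$\rho=(1+o(1))h,\qquad Q:=\frac{s^2}h\in[4G-o(1),\,4.5G+o(1)],\qquad \alpha\asymp h^{-3/2}. \tag{5.3}$$

The next lemma shows that the admissible region is invariant under the increments that the algorithm will produce.

**Lemma 7.** *Let $(s,h)$ be admissible and let $H$ be large.*

*(i) If $\Delta s=o(s)$ and $\Delta h=o(h)$, then the change $\Delta V$ lies between two numbers of the form*

$$\frac{(1+o(1))\Delta s-(3\nu-1+o(1))(s/h)\Delta h}{s(1-\nu)},\qquad 3\nu-1\in[j,1].$$

*(ii) If, for some $e\in[0,1/2]$,*

$$\Delta s=\frac{g-eQ+o(1)}h,\qquad \Delta h=(1-e+o(1))\frac sh, \tag{5.4}$$

*then $(s+\Delta s,h+\Delta h)$ is admissible.*

*Proof.* (i) Put $V_\alpha=(Kh+2M)P_\alpha$. Since $V=\max_\alpha V_\alpha$, the change in $V$ lies between the changes in $V_\alpha$ for the maximizers $\alpha$ at the old and new points. For either maximizer, $\nu$ varies by $o(1)$ and $V_\alpha=1+o(1)$ along the segment joining the points. Logarithmic differentiation gives

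$$\partial_sV_\alpha=\frac{1+o(1)}{s(1-\nu)},\qquad \partial_hV_\alpha=\frac1h\Big(1-\frac{2\nu}{1-\nu}+o(1)\Big)=-\frac{3\nu-1+o(1)}{h(1-\nu)}.$$

The mean value theorem proves (i).

(ii) We have $\Delta g=-(h+\Delta h)\Delta V+(1-V)\Delta h$, and the last term is $o(1/s)$. By (i) and (5.4), the new value of $g$ lies between two numbers of the form

$$g-\frac{g-g^*+o(1)}{s(1-\nu)},\qquad g^*=Q\big(e+(3\nu-1)(1-e)\big).$$

By (5.3), $g^*\in[4jG-o(1),4.5G+o(1)]$. Since $s(1-\nu)>1$, each of these numbers is a convex combination of two points of $[jG,5G]$. Finally, $\Delta h>0$, and $s+\Delta s>0$. □

We now show that Algorithm 1 can enter this region and then never leaves it.

**Theorem 3.** *Let $\eta=0$, $r\in(1/2,1)$, and $\limsup_{c\to0^+}\psi(c)/c^3<\infty$. For every choice of $t,\tau,\phi_1,\phi_2,\kappa$, there exist a Lipschitz monotone $F:R^6\to R^6$, a subspace $C$ with $C_*=\{0\}$, and a point $x_0\in R^6$ such that Algorithm 1 does not stop and*

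$$\|F(x_k)\|\ge1,\qquad \|F(y_k)\|\ge1\qquad\text{for all }k.$$

*Proof.* We use (5.1) with $H$ sufficiently large, and divide the proof into four parts.

(i) *Reduction to scalars.* We take $x_0=(Y_0,0,X)$. Then every $x_k$ and $y_k$ has second coordinate zero. If $Y_k$ denotes the first coordinate of $y_k$, then $F_k=LY_k(i,1,0)$. Hence $d_k=\zeta_kF_k$ for some $\zeta_k=-s_k-ih_k$. With $m_k=Y_{k+1}/Y_k$, (2.2) becomes

$$\zeta_{k+1}=-1+\lambda_{k+1}\bar m_k\zeta_k,\qquad \lambda_{k+1}=\frac{1-\theta_{k+1}\psi(|c_{k+1}|)}{\max\{w_k,1\}}, \tag{5.5}$$

where

$$w_k=\frac{d_k^Tv_k}{f_k^2}=s_k+\operatorname{Re}(\bar m_k\zeta_k),\qquad c_{k+1}=\frac{s_k-w_k}{|m_k||\zeta_k|}.$$

We prove by induction that, for $k\ge1$,

$$(s_k,h_k)\text{ is admissible},\qquad \big||Y_k|/\Lambda-1\big|\le H^{-1/4},\qquad \iota_k\le\Lambda H^{-1/2}h_k^{-2}. \tag{5.6}$$

We prove at the same time that, for $1\le l<k$,

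$$h_{l+1}-h_l\asymp h_l^{-1/2},\qquad |m_l|=1+O(h_l^{-2}). \tag{5.7}$$

(ii) *The first iteration.* By continuity of $V$, choose $s^*$ such that $g(s^*,H)=3G$. Then $s^*\asymp H^{1/2}$. Put $m^*=s^*-1-iH$ and $Y_0=\Lambda/m^*$, so that $|Y_0|\asymp H$.

Neither $\pi_0$ nor $F(z_0)$ depends on $X$, and

$$T_C[\xi]=\tfrac12(\xi_1+\xi_3)(1,0,1).$$

We can therefore choose $X$ so that $x_1=(\Lambda,0,\Lambda)$. Then $\|x_1-x_0\|\ge\Lambda/2$, and (2.1) gives $\iota_1\le2/\Lambda$. Hence $m_0=m^*(1+O(H^{-4}))$.

Since $\zeta_0=-1$, we get $w_0=1-\operatorname{Re}m_0<1$ and $c_1=O(H^{-1/2})$. Thus $\lambda_1=1-O(H^{-3/2})$, and (5.5) gives

$$s_1=s^*+O(H^{-1}),\qquad h_1=H+O(H^{-1/2}).$$

By Lemma 7(i), $g(s_1,h_1)=3G+o(1)$. This proves (5.6) for $k=1$.

(iii) *The line search and the projection.* Assume (5.6) and (5.7), and omit the index $k$. For any $\alpha>0$, the trial point $z=y+\alpha d$ has $|z_2|=L|Y|\alpha\rho$. Writing $\chi=\chi(|z_2|)$, we find

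$$F(z)=LY\big(i(1+2iL\alpha\zeta),\ 1+(2M-i\chi)\alpha\zeta,\ 0\big),$$

$$-F(z)^Td=f^2(s-M\alpha\rho^2).$$

Since $h>0$, we have $|1+2iL\alpha\zeta|\ge1$, so $\|F(z)\|^2\ge L^2|Y|^2\ge\phi_2$. Therefore (2.3) is equivalent to $\nu\le1/(1+r)$. The line search selects exactly the maximizer (5.2), which is smaller than 1 by (5.3).

For this step-length, $\pi=P/Z$, where

$$Z=\frac{\|F(z)\|^2}{f^2}=1+2L\alpha h-2MP+2L^2\alpha^2\rho^2-\chi\alpha h+\tfrac12\chi^2\alpha^2\rho^2.$$

By (5.3) and (5.6), $\alpha\rho\asymp h^{-1/2}$ and $\chi=2L^2\alpha\rho(1+o(1))$. The last three terms thus sum to $o(1/h)$, and

$$Z=1+2L\alpha h-2MP+o(1/h). \tag{5.8}$$

Put $\omega=KP/Z=(1+o(1))/h$. Then

$$x_{k+1}=T_C[y_k]-i\omega Y(1+2iL\alpha\zeta)(1,0,1).$$

It follows that $\|x_{k+1}-x_k\|\ge\sqrt2\,\omega|Y|-\iota_k\ge\Lambda/h$. By (5.7), $h^{3/2}\le h_1^{3/2}+O(k)$, so $h^3=O(H^3k^2)$. Hence (2.1) gives

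$$\iota_{k+1}\le\frac h{(k+1)^2\Lambda}=O(\Lambda H^{-1}h^{-2}). \tag{5.9}$$

The number $Y_{k+1}$ differs from $Y(1-i\omega(1+2iL\alpha\zeta))$ by at most $\iota_k+\iota_{k+1}$. Consequently,

$$m=1-i\omega+2L\omega\alpha\zeta+o(h^{-2}).$$

In particular, $\operatorname{Re}m=1+O(h^{-2})$ and $\operatorname{Im}m=O(1/h)$, so $|m|=1+O(h^{-2})$. Moreover,

$$\bar m\zeta=-s+\omega(h+2L\alpha\rho^2)-i(h+\omega s)+o(1/h). \tag{5.10}$$

(iv) *The next direction.* We have $\alpha s^2/h=o(1/h)$ and $KPh=1+O(1/h)$. Thus (5.8) and (5.10) give

$$w=KPh\,\frac{1+2L\alpha h+o(1/h)}{1+2L\alpha h-2MP+o(1/h)}+o(1/h)=KPh+2MP+o(1/h).$$

By the definition of $g$, this says that

$$w=1-\frac{g+o(1)}h<1.$$

The DY term in (5.5) is therefore inactive. Also, $|c_{k+1}|=(1+o(1))s/h$. Hence $1-\lambda_{k+1}=es/h^2$, where

$$0\le e\le\Theta Q(1+o(1))\le1/2.$$

Substituting into (5.5) and (5.10), we obtain

$$s_{k+1}-s=1-w-(1-\lambda_{k+1})(s-w)=\frac{g-eQ+o(1)}h,$$

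$$h_{k+1}-h=\omega s-(1-\lambda_{k+1})(h+\omega s)+o(1/h)=(1-e+o(1))\frac sh.$$

These are the increments (5.4), so $(s_{k+1},h_{k+1})$ is admissible by Lemma 7(ii). They also show that (5.7) holds for $l=k$, with constants independent of $k$. Consequently,

$$\sum_{l=1}^kh_l^{-2}=O\Big(\sum_{l=1}^k(h_{l+1}-h_l)h_l^{-3/2}\Big)=O(H^{-1/2}).$$

Thus $|Y_{k+1}|=\Lambda(1+O(H^{-1/2}))$. Together with (5.9), this proves (5.6) at $k+1$.

The first coordinates of $x_k$ and $y_k$ therefore have modulus $\Lambda(1+o(1))$ for all $k\ge1$, and modulus $\asymp H$ for $k=0$. All residuals exceed 1 when $H$ is large. □

**Remark 3.** Along this run, $-F_k^Td_k=s_kf_k^2\ge f_k^2$, so the method fails although sufficient descent holds. The point $x_0$ lies outside $C$, as Algorithm 1 and [1] permit.

Combining Theorems 1 and 3 gives the threshold announced in the introduction.

**Corollary 1.** *Fix $r\in(1/2,1)$ and any allowed $t,\tau,\phi_1,\phi_2,\kappa$. Let $\psi(c)=c^p$ with $p>0$, or let $\psi\equiv0$, which we denote by $p=\infty$. Every infinite run of Algorithm 1, on every problem (1.1) and from every $x_0\in R^n$, converges to a solution if and only if $\eta>0$ or $p<3$.*

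The value $r=0.55$ used in [1] lies in this range.

## 6. Conclusions

Either of the two safeguards in the IRHCGP parameter is enough for global convergence on solvable continuous monotone problems. The truncation works for every $\eta>0$. The angle damping, which plays no role in the original proof, works without any truncation. For backtracking factors above $1/2$, the two cannot both be removed, and the damping alone suffices exactly when its exponent is below 3. For Lipschitz mappings, the untruncated method with quadratic damping has complexity $O(\varepsilon^{-2})$ once its weight is kept at least $1/2$.

We have not determined whether the counterexample extends to $r\le1/2$ or to feasible starting points, nor whether the bound $O(\varepsilon^{-3})$ for the original weight is sharp. The results are theoretical, and we make no claim about the best value of $\eta$ in computation.
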